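\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{When Minimum-Norm Convolutional Encoders\\ Learn Continuous Latent States from Images:\\ A Divisibility Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential equation can describe an encoded video only if the latent states move continuously. Zhu, Pan and Li proved such continuity for planar rigid motion, assuming Lipschitz filters whose size grows with the resolution. We ask whether training produces it. We study strided ReLU encoders with filters of bounded size and depth logarithmic in the resolution. They are trained to nearly minimal weight norm, subject to giving well-separated codes to a fixed finite set of distinct frames. If the stride divides the size of the downsampling filters, the latent states are Lipschitz in the physical state, up to an error of the order of one pixel, uniformly in resolution and width. This holds for all scenes satisfying an averaged oscillation bound, including deforming three-dimensional meshes with occlusion. If the stride divides none of the filter sizes, the latent trajectory of a uniformly moving bar converges along subsequences to a nonconstant curve with zero velocity almost everywhere. Thus, with stride two and odd-sized intermediate filters, $4\times4$ downsampling preserves continuity and $3\times3$ downsampling does not. Reweighting the penalty repairs the second case. Both results follow from a rigidity theorem: the penalty, rather than the data, determines the spatial shape of the filters in the fine layers.
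\end{abstract}

\section{Introduction}

Many physical systems are observed through a camera. To model them, one usually compresses each frame with a convolutional autoencoder and fits a dynamical model, such as a Neural ODE, to the codes \citep{chen2018,botev2021,chen2022}. The fit is meaningful only if the codes move at bounded speed. Individual pixels do not: they jump whenever an edge crosses them.

\citet{zhu2025} formalized the requirement as \emph{$\delta$-continuity}, a Lipschitz bound that survives as the pixel size $\delta$ tends to zero. They proved it for planar rigid motion, in a model without activations, when the early filters are samples of Lipschitz functions. Such filters have side length of order $1/\delta$. They concluded that large filters are needed, and they proposed a regularizer that encourages smooth ones. Their theorem assumes the smoothness of the filters, so it leaves open whether any training objective delivers continuity. They also pose non-rigid and three-dimensional motion as open problems.

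We answer these questions for encoders of nearly minimal norm. Large filters turn out to be unnecessary. What matters is an arithmetic relation between the stride and the filter size. Our contributions are the following.
\begin{itemize}
\item For a class of quadratic penalties, we prove that optimal filters approach a data-independent profile geometrically fast as the grid gets finer. Consequently, the trained nonlinear encoder is Lipschitz for an explicit weighted $L^1$ distance (Theorem~\ref{thm:rigid}).
\item For ordinary weight decay, we prove $\delta$-continuity when the stride divides the size of the downsampling filters, for scenes that may deform and occlude. When the stride divides no filter size, we prove that optimal encoders fail on the moving bar of \citet{zhu2025} (Theorem~\ref{thm:main}).
\item We obtain the same guarantee for the regularizer of \citet{zhu2025}, with stride two and small even downsampling filters, provided all layers are penalized. We also give a weighted decay that works for every filter size at least as large as the stride (Corollary~\ref{cor:method}).
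\end{itemize}
These results concern global near-minimizers on a fixed finite training set with nondegenerate codes. Section~\ref{sec:sgd} gives a conditional counterpart for stochastic gradient descent.

\subsection{Related works}

\textbf{Stability of convolutional networks}.
Deformation stability is known for scattering transforms \citep{mallat2012} and convolutional kernel networks \citep{bietti2019}, where low-pass filtering is built in. Subsampling can destroy it \citep{azulay2019}, which motivates inserting fixed blur filters \citep{zhang2019}. \citet{ruderman2018} found experimentally that networks without pooling become stable by learning smooth filters. \citet{tomasini2022} analyzed learned pooling on model tasks. We prove an effect of this kind for minimum-norm networks, with no pooling layers and no assumption on the shape of the filters.

\textbf{Bias of weight decay}.
Minimum-norm linear convolutional networks were studied by \citet{gunasekar2018} and \citet{jagadeesan2022}. The closest nonlinear result is that of \citet{wen2024}. Under a condition relating norm and rank, they bound the sum over layers of the squared distances to a structure with few frequencies. A bound on squared distances does not give $\delta$-continuity (Section~\ref{sec:fail}); we need summability of the distances themselves. Our proof uses two standard tools, the rescaling of ReLU layers \citep{neyshabur2015} and Carath\'eodory's reduction of a hidden layer \citep[see][]{bach2017}.

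\textbf{Uneven overlap}.
\citet{odena2016} observed checkerboard artifacts when the stride does not divide the filter size. \citet{kim2021} found such patterns in effective receptive fields, whose description by sums of random offsets is due to \citet{luo2016}. Our balance condition is the first sum rule of subdivision theory \citep{cavaretta1991}. For a pure cascade of size-three filters with stride two, the singular measure in our proof is, modulo one, the Stern measure of \citet{baake2018}. What we add is that these linear objects control trained nonlinear encoders.

\section{Learning latent states with penalized encoders}\label{sec:setup}

A state $z\in\cZ\subset\R^D$ evolves by $\dot z=f(z)$, with $f$ bounded. At pixel size $\delta$ it is observed as a frame $X_\delta(z):\delta\sZ^2\to[0,1]^c$ that vanishes outside $[0,1)^2$. We write $|\cdot|$ for the Euclidean norm.

\begin{definition}[\citealp{zhu2025}]
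Maps $g_\delta:\cZ\to\R^d$ are \emph{$\delta$-continuous} if, for some constant $C$, each pair $z,z'$ satisfies $|g_\delta(z)-g_\delta(z')|\le C|z-z'|$ once $\delta$ is small enough.
\end{definition}

\textbf{Encoder}.
Fix integers $s\ge2$ and $q\ge1$, and let $\delta=s^{-n}$. The encoder has $n$ stages. Each consists of a layer of stride $s$, called \emph{strided}, followed by $q-1$ layers of stride one. There are $L=qn$ layers in all. Layer $l$ has stride $s_l$ and taps $j\in\{0,\dots,J_l-1\}^2$. We assume $J_l\le J_*$ for a fixed $J_*$, and $J_l\ge s$ in strided layers. The grid spacings are $r_0=\delta$ and $r_l=s_lr_{l-1}$, so $r_L=1$. With $\phi$ the ReLU and $x_0=X$, set
\begin{equation}\label{eq:cnn}
\begin{aligned}
x_l(y)&=\phi\Big(\sum_jW_l[j]\,x_{l-1}(y+r_{l-1}j)+b_l\Big),\qquad y\in r_l\sZ^2,\\
F(X)&=x_L(0),\qquad \cE(X)=V\phi\big(UF(X)+b\big)+b'\in\R^d .
\end{aligned}
\end{equation}
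Each $W_l[j]$ is a matrix, and the numbers of channels are arbitrary. We call the map from $F$ to $\cE$ the \emph{head}; it has $H\ge1$ hidden units. The biases $b_l$ may be trained or fixed at zero. In the latter case, \eqref{eq:cnn} has the one-sided zero padding used by \citet{zhu2025}. Their baseline encoder follows the pattern $s=q=2$, with filter sizes $4$ and $3$, and additionally uses batch normalization.

\textbf{Penalty}.
Using Frobenius products and norms, we penalize the parameters $\theta$ by
\begin{equation}\label{eq:pen}
\cR(\theta)=\sum_{l=1}^L\sum_{j,j'}Q_l[j,j']\,\langle W_l[j],W_l[j']\rangle+\norm{U}_F^2+\norm{V}_F^2 .
\end{equation}
Each $Q_l$ is symmetric and positive definite, has nonpositive off-diagonal entries, and has condition number at most a fixed $\Lambda$. Ordinary weight decay is the case $Q_l=I$. Biases are not penalized.

\textbf{Training}.
Fix states $z_1,\dots,z_N$ with $N\ge2$, their frames $X_m=X_\delta(z_m)$, and $\kappa\ge1$. We minimize $\cR$ under one of two constraints, whose data may depend on $\delta$.
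\begin{itemize}
\item[(A)] \emph{Separation}: $|\cE(X_m)-\cE(X_{m'})|\ge\sigma_{mm'}$ for $m\ne m'$, where $\sigma_{mm'}\in[1/\kappa,\kappa]$.
\item[(B)] \emph{Interpolation}: $\cE(X_m)=\zeta_m$ for all $m$, where $|\zeta_m-\zeta_{m'}|\in[1/\kappa,\kappa]$ for $m\neq m'$. In this case we also assume $H\ge Nd$.
\end{itemize}

\begin{definition}
An encoder is \emph{optimal} if it satisfies the chosen constraint and its penalty is at most $1+\xi$ times the infimum under that constraint, where $0\le\xi\le L^{-3}$.
\end{definition}

With $\sigma_{mm'}=\norm{X_m-X_{m'}}_{L^2}$, Kirszbraun's extension theorem shows that (A) asks exactly for a $1$-Lipschitz decoder that reconstructs the training frames. Problem (B) covers general objectives. Suppose a loss sees the encoder only through the training codes; it may involve any decoder and any latent dynamical model. A global minimizer of this loss plus $\lambda\cR$, with $\lambda>0$, has minimal penalty among encoders with the same codes. It is therefore optimal if $H\ge Nd$ and the distances between its codes lie in $[1/\kappa,\kappa]$.

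\section{Continuity of optimal encoders}

\subsection{Mathematical formulation}

The matrix $K_l=Q_l^{-1}$ has nonnegative entries, as one sees by writing $Q_l=t(I-B)$ with $t$ large and expanding in powers of $B$. Hence
\[
\pi_l=\frac{K_l\one}{\one^\top K_l\one}
\]
is a probability vector on the taps. We call it the \emph{profile} of layer $l$. For weight decay it is uniform. For a filter $W$ of this layer, define
\[
\norm{W}_*^2=(\one^\top K_l\one)\sum_{j,j'}Q_l[j,j']\langle W[j],W[j']\rangle,\qquad
\bar W[j]=\pi_l[j]\sum_{j'}W[j'],\qquad W^\perp=W-\bar W .
\]
The filter $\bar W$ averages with weights $\pi_l$ and then mixes channels. The taps of $W^\perp$ sum to zero.

Let $U_h$ be the rows of $U$ and $V_h$ the columns of $V$. The head is Lipschitz with constant $\nu=\sum_h|U_h||V_h|$. We define the \emph{gain} of the encoder as
\[
P(\theta)=\nu\prod_{l=1}^L\norm{W_l}_* .
\]
Finally, draw independent taps $j_l\sim\pi_l$ and follow them from the output down to a random pixel,
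\[
Y=\sum_{l=1}^Lr_{l-1}j_l .
\]
Let $\varrho$ be the supremum, over strided layers and resolutions, of the mass that $\pi_l$ gives to a residue class in $(\sZ/s\sZ)^2$. Always $\varrho\ge s^{-2}$. We call the penalty \emph{balanced} if $\varrho=s^{-2}$.

\subsection{Modeling of scenes}

A \emph{scene} is a Borel map $u:\cZ\times\R^2\to[0,1]^c$ that vanishes for $y\notin[0,1]^2$. The pixel value $X_\delta(z)(y)$ may be any point of the convex hull of $u(z,y+[0,\delta]^2)$. This allows point sampling, area averaging, and the rule of \citet{zhu2025}, which lights each pixel that meets an object. For integration, we regard frames as constant on pixels. Put
\[
o_r(z,y)=\operatorname{diam}\{u(z',y'):z'\in\cZ,\ |z'-z|<r,\ |y'-y|_\infty<r\}.
\]

\begin{definition}
A scene is \emph{regular} if there is $M$ such that $\int o_r(z,y)\,dy\le Mr$ for all $z\in\cZ$ and $0<r\le1$.
\end{definition}

Appendix~\ref{app:scenes} verifies regularity for deforming planar bodies with rectifiable boundaries, and for perspective views of deforming triangle meshes. Taking $r=|z-z'|+2\delta$, or using boundedness if $r>1$, we see that a regular scene satisfies
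\begin{equation}\label{eq:L1}
\norm{X_\delta(z)-X_\delta(z')}_{L^1}\le C(|z-z'|+\delta).
\end{equation}
The simplest example is the \emph{moving bar}. Here $\cZ=[0,1/2]$, $\dot z=1$, and $u(z,\cdot)$ is the indicator of $(z,z+\Delta]\times(0,1]$, with $0<\Delta\le1/2$. A pixel of the image equals one when its closed square meets the bar, and zero otherwise.

\subsection{Why small weights are not enough}\label{sec:fail}

The gain controls a weighted $L^2$ Lipschitz constant (Lemma~\ref{lem:prop}):
\[
|\cE(X)-\cE(X')|\le P\,\big(\E|X(Y)-X'(Y)|^2\big)^{1/2}.
\]
Even for a balanced penalty, moving an edge by $h$ makes the right side of order $\sqrt h$.

In fact, bounded gain does not imply $\delta$-continuity. Take weight decay, $s=J_l=2$, $q=1$, one channel, no biases, and $U=V=1$. Give the $k$-th layer from the output the taps $\frac14(1+\frac1{k+1})$ in its left column and $\frac14(1-\frac1{k+1})$ in its right column. Then $P^2=\prod_k(1+(k+1)^{-2})$ and $\sum_l\norm{W_l^\perp}_*^2$ are bounded. For the bar with $\Delta=1/2$, the code converges to $Z(z)=\mu((z,z+1/2])$, where $\mu$ has independent binary digits and
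\[
\mu([0,2^{-k}])=\tfrac{k+2}{2}\,2^{-k}=3\,\mu([\tfrac12,\tfrac12+2^{-k}]).
\]
Thus $|Z(2^{-k})-Z(0)|=\frac{k+2}{3}2^{-k}$, and $Z$ is not Lipschitz. A proof of continuity must use optimality, and not only the size of the weights.

\subsection{Quantifying continuity of optimal encoders}

\begin{assumption}\label{ass}
The training scene is regular, and $u(z_1,\cdot),\dots,u(z_N,\cdot)$ are distinct elements of $L^1$.
\end{assumption}

Unless stated otherwise, constants may depend on the scene, the training states, and $\kappa,s,q,J_*,\Lambda,\varrho$. They never depend on $\delta$, the widths, or the choice of optimal encoder.

\begin{theorem}\label{thm:rigid}
Suppose Assumption~\ref{ass} holds and $s\varrho<1$. There are $\delta_0>0$ and $C$ such that, for $\delta\le\delta_0$, problems (A) and (B) are feasible and every optimal encoder has the following properties. If $r_l=s^{-k}$, then
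\begin{equation}\label{eq:filters}
\norm{W_l^\perp}_*\le\Big(C(s\varrho)^k+\sqrt{\xi(L+2)}\Big)\norm{W_l}_* .
\end{equation}
Moreover, for all images $X$ and $X'$,
\begin{equation}\label{eq:lip}
|\cE(X)-\cE(X')|\le C\,\E|X(Y)-X'(Y)| .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. Its idea is to compare a saving with a cost. Suppose $W_l^\perp$ has relative size $\varepsilon$. Deleting it lowers the gain by a fraction of order $\varepsilon^2$. On a fine grid, however, $W_l^\perp$ responds mainly near edges, so the deletion moves the training codes by only $O(\varepsilon(s\varrho)^{k/2})$. The head can undo this change at a proportional cost. Optimality then makes the values of $\varepsilon$ summable over the layers, which improves the $L^2$ bound to the $L^1$ bound \eqref{eq:lip}.

It remains to understand the law of $Y$. This gives our main result, proved in Appendix~\ref{app:main}.

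\begin{theorem}\label{thm:main}
Use ordinary weight decay, with filter size $J\ge s$ in the strided layers and $J'$ in the others (put $J'=1$ if $q=1$). Under Assumption~\ref{ass}, let $\cE_\delta$ be any optimal encoders, for $\delta=s^{-n}\le\delta_0$.
\begin{enumerate}
\item[(i)] Suppose $s$ divides $J$. For every regular scene, whether or not it was used for training, there is $C$ such that
\begin{equation}\label{eq:cont}
|\cE_\delta(X_\delta(z))-\cE_\delta(X_\delta(z'))|\le C(|z-z'|+\delta)\qquad\text{for all }z,z'.
\end{equation}
In particular, the latent states are $\delta$-continuous.
\item[(ii)] Suppose $s$ divides neither $J$ nor $J'$, and train on the moving bar. Then the latent states are not $\delta$-continuous. More precisely, every sequence $\delta\to0$ has a subsequence along which $\cE_\delta(X_\delta(z))-\cE_\delta(X_\delta(0))$ converges uniformly. Every such limit $Z$ is continuous and nonconstant, and $Z'=0$ almost everywhere. There is $\alpha_0<1$, depending only on $s,q,J,J'$, such that $Z$ is not $\alpha$-H\"older for any $\alpha>\alpha_0$.
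\end{enumerate}
\end{theorem}

In the usual setting, with $s=2$ and $J'$ odd, optimal encoders therefore preserve continuity on all regular scenes if and only if $J$ is even. In case (i), frames taken $\Delta t$ apart have codes $O(\Delta t+\delta)$ apart. In case (ii), the limiting trajectory is not the integral of its velocity, so it solves no ordinary differential equation.

Part (i) is compatible with the two objections to standard encoders raised by \citet{zhu2025}. They show that a first-layer feature of a small filter jumps. Here, the $O(\log(1/\delta))$ later layers learn to average those jumps. They also report that $L_2$ regularization fails for a single layer with an image-sized filter. Such a layer shares no weights across positions, and our argument relies on that sharing.

\subsection{Methods to preserve continuity with small filters}

Since the penalty determines the profile, we can obtain continuity by choosing the penalty.

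\begin{corollary}\label{cor:method}
Under Assumption~\ref{ass}, optimal encoders for any balanced penalty satisfy \eqref{eq:cont} on every regular scene, for $\delta\le\delta_0$. A penalty of the form \eqref{eq:pen} is balanced if each strided layer carries one of the following:
\begin{enumerate}
\item[(a)] weight decay, with $J_l$ divisible by $s$;
\item[(b)] the regularizer $\sum_{j,j'}e^{-|j-j'|^2/w^2}\norm{W[j]-W[j']}_F^2$ of \citet{zhu2025}, with $s=2$, $J_l$ even and $w$ bounded below, where the sum includes a border of zero taps of width one;
\item[(c)] the weighted decay $\sum_jn_j\norm{W[j]}_F^2$, where $n_j$ is the number of taps congruent to $j$ modulo $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a balanced penalty, $s\varrho=1/s$, and Lemma~\ref{lem:mod} shows that $Y$ gives each pixel mass at most $\varrho^n=\delta^2$. Hence $\E|X(Y)-X'(Y)|\le\norm{X-X'}_{L^1}$. Now combine \eqref{eq:lip} and \eqref{eq:L1}.

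In (a), all residue classes have equally many taps. In (c), $\pi_l[j]$ is proportional to $1/n_j$, and no class is empty. In (b), the off-diagonal entries of $Q_l$ are negative. The zero border and the lower bound on $w$ make $Q_l$ positive definite with bounded condition number. Reflection in either coordinate preserves $Q_l$, and hence $\pi_l$. Since $J_l$ is even, it also changes the parity of that coordinate. The four classes therefore have equal mass.
\end{proof}

For $3\times3$ filters with stride two, (c) multiplies the decay by $4$ at the corners, by $2$ at the edge midpoints, and by $1$ at the center. This removes the failure in Theorem~\ref{thm:main}(ii) without changing the architecture.

\section{Gradient training}\label{sec:sgd}

The estimate behind Theorem~\ref{thm:rigid} also applies to stochastic gradients. Take $Q_l=I$ and the updates
\[
W_l^{t+1}=(1-\eta\lambda)W_l^t-\eta G_l^t,\qquad \eta>0,\quad 0\le\eta\lambda\le1 .
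\]
Here $G_l^t$ is the backpropagated gradient of a loss on any batch of frames from a regular scene. The head and the biases may be updated in any way.

\begin{proposition}\label{prop:sgd}
Suppose that for all $t\le T$, the gradients of the loss with respect to the codes of the batch have norms summing to at most $B$, and that $\nu^t\prod_{l'\ne l}\norm{W_{l'}^t}_*\le\Gamma$ for every $l$. If $r_l=s^{-k}$, then
\begin{equation}\label{eq:sgd}
\norm{(W_l^T)^\perp-(1-\eta\lambda)^T(W_l^0)^\perp}_*\le CB\Gamma\,(s\varrho)^{k/2}\min\{\eta T,1/\lambda\}.
\end{equation}
Suppose also that $\lambda>0$, $\eta\lambda T\ge\log L$, $\max_l\norm{W_l^0}_*\le\Gamma$, $P(\theta^T)\le\Gamma$, and two frames have final codes at least $1/\kappa$ apart. Then the final encoder satisfies \eqref{eq:lip}, with a constant depending only on $B,\Gamma,\lambda,\kappa,M,c,s,q,J_*$.
\end{proposition}

The proof is in Appendix~\ref{app:sgd}. Under these hypotheses, the data hardly move $W_l^\perp$ in the fine layers, and it is the decay that removes it. No restriction on the number of frames or on the head is needed. However, we do not prove that $\Gamma$ stays bounded as $\delta\to0$ from a standard random initialization.

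\section{Summary}

For strided ReLU encoders of nearly minimal norm, the penalty fixes the spatial profile of the fine-scale filters. A profile that is balanced modulo the stride gives $\delta$-continuous latent states on all regular scenes. Weight decay has such a profile when the stride divides the size of the downsampling filters. When the stride divides no filter size, weight decay turns the uniform motion of a bar into a singular latent curve.

The results are asymptotic in the resolution, and the constants in the two theorems depend on the training set. We have not measured the effect at practical resolutions, and we do not treat normalization layers. The failure is proved for an axis-parallel bar; curved edges may behave better. Finally, continuity is only one requirement for a latent differential equation. Whether optimal encoders also separate unseen states remains open.

\appendix
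\section{Appendix}

\subsection{Non-rigid and three-dimensional scenes}\label{app:scenes}

Let $\cZ$ be convex. We show that the following scenes, clipped to $[0,1]^2$, are regular. Their restrictions to subsets of $\cZ$ are then regular too.

\emph{Deforming planar bodies.} The scene is the indicator of a finite union of sets $\Phi_i(z,\Omega_i)$. Each $\Omega_i$ is bounded by finitely many rectifiable curves. The maps $\Phi_i(z,\cdot)$ are uniformly bi-Lipschitz homeomorphisms of the plane and depend continuously on $z$. On $\partial\Omega_i$, this dependence is uniformly Lipschitz.

\emph{Deforming meshes.} Finitely many opaque triangles, with disjoint relative interiors, stay in a compact region in front of a pinhole camera. Their vertices are Lipschitz in $z$. The color that each triangle, or the background, shows at an image point $y$ is Lipschitz in $(z,y)$.

Let $\Sigma(z)$ consist of the image border together with the body boundaries or the projected triangle edges. It is a union of boundedly many curves of bounded length, and it moves at a bounded rate in $z$. For any fixed $C_0$, its $C_0r$-neighborhood has area $O(r)$ when $r\le1$.

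Take $C_0$ large, let $y$ lie outside this neighborhood, and let $(z',y')$ be as in the definition of $o_r$. Along the segment from $(z,y)$ to $(z',y')$, the image point never meets $\Sigma$. In the planar case, it therefore neither enters nor leaves a body. In the mesh case, its viewing ray crosses a fixed set of triangles at interior points. Their depths vary continuously and are distinct, so the visible triangle does not change. In both cases $o_r(z,y)=O(r)$, and $o_r(z,y)=0$ if such a $y$ is outside the image. On the neighborhood we use $o_r\le\sqrt c$. Integration proves regularity.

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\subsubsection{Propagation through the layers}

Put $a=J_*\sqrt\Lambda$. Since $\pi_l[j]\ge K_l[j,j]/(\one^\top K_l\one)$, we have $\pi_l[j]\ge a^{-2}$.

\begin{lemma}\label{lem:layer}
Fix a layer, let $j,j'$ be independent with law $\pi$, and let $(v_j)$ be any vectors. Every filter $W$ satisfies $\norm{W}_*^2=\norm{\bar W}_*^2+\norm{W^\perp}_*^2$ and
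\begin{align}
\Big|\sum_jW[j]v_j\Big|&\le\norm{W}_*\big(\E|v_j|^2\big)^{1/2},\label{eq:l2}\\
\Big|\sum_jW[j]v_j\Big|&\le\big(\norm{W}_*+a\norm{W^\perp}_*\big)\E|v_j|.\label{eq:l1}
\end{align}
If the taps of a filter $G$ sum to zero, then
\begin{equation}\label{eq:zero}
\Big|\sum_jG[j]v_j\Big|\le a\norm{G}_*\,\E|v_j-v_{j'}|.
\end{equation}
\end{lemma}

\begin{proof}
We have $Q\pi=\one/(\one^\top K\one)$. Hence $\bar W$ is $Q$-orthogonal to every filter with zero tap sum, and $\norm{\bar W}_*=\norm{S}_F$, where $S=\sum_jW[j]$. This gives the identity.

Let $(w_j)$ be the rows of the taps that belong to one output channel. By Cauchy--Schwarz,
\[
\Big(\sum_j\langle w_j,v_j\rangle\Big)^2\le\Big(\sum_{j,j'}Q[j,j']\langle w_j,w_{j'}\rangle\Big)\Big(\sum_{j,j'}K[j,j']\langle v_j,v_{j'}\rangle\Big).
\]
Since $K$ is symmetric with nonnegative entries, the last factor is at most $\sum_j(K\one)_j|v_j|^2=(\one^\top K\one)\E|v_j|^2$. Summing over output channels proves \eqref{eq:l2}.

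Applying \eqref{eq:l2} with a single nonzero $v_j$ gives $|G[j]v_j|\le\norm{G}_*\sqrt{\pi[j]}\,|v_j|$ for any filter $G$. Therefore
\begin{equation}\label{eq:crude}
\Big|\sum_jG[j]v_j\Big|\le a\norm{G}_*\E|v_j| .
\end{equation}
For \eqref{eq:l1}, apply \eqref{eq:crude} to $W^\perp$ and use $|S\,\E v_j|\le\norm{W}_*\E|v_j|$ for $\bar W$. For \eqref{eq:zero}, replace $v_j$ by $v_j-\E v_{j'}$ in \eqref{eq:crude} and use Jensen's inequality.
\end{proof}

Write $g_{l,2}=\norm{W_l}_*$ and $g_{l,1}=\norm{W_l}_*+a\norm{W_l^\perp}_*$. Let $Y^{(l)}$ be obtained from $Y$ by replacing $j_l$ with an independent copy.

\begin{lemma}\label{lem:prop}
Let $p\in\{1,2\}$. For all images $X,X'$,
\begin{equation}\label{eq:input}
|F(X)-F(X')|\le\Big(\prod_lg_{l,p}\Big)\big(\E|X(Y)-X'(Y)|^p\big)^{1/p}.
\end{equation}
Adding to $W_l$ a filter $G$ with zero tap sum changes $F(X)$ by at most
\begin{equation}\label{eq:weight}
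a\norm{G}_*\Big(\prod_{l'\ne l}g_{l',p}\Big)\big(\E|X(Y)-X(Y^{(l)})|^p\big)^{1/p}.
\end{equation}
\end{lemma}

\begin{proof}
Feed layer $l$ any two feature maps $x_{l-1},x'_{l-1}$, and take any two output sites $y,y'$. The bias is the same at both sites, and $\phi$ is $1$-Lipschitz. So Lemma~\ref{lem:layer} gives
\begin{equation}\label{eq:step}
|x_l(y)-x_l'(y')|^p\le g_{l,p}^p\,\E\big|x_{l-1}(y+r_{l-1}j_l)-x'_{l-1}(y'+r_{l-1}j_l)\big|^p .
\end{equation}
Iterating from $y=y'=0$ proves \eqref{eq:input}.

For the second claim, apply \eqref{eq:step} in layers $L,\dots,l+1$ to the original and perturbed features at equal sites. In layer $l$, the pre-activations at $y$ differ by $\sum_jG[j]x_{l-1}(y+r_{l-1}j)$. By \eqref{eq:zero} and Jensen's inequality, the $p$-th power of its norm is at most
\[
a^p\norm{G}_*^p\,\E\big|x_{l-1}(y+r_{l-1}j_l)-x_{l-1}(y+r_{l-1}j_l')\big|^p .
\]
Now apply \eqref{eq:step} in layers $l-1,\dots,1$ to the original features at these two sites.
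\end{proof}

A \emph{$k$-cell} is a square $s^{-k}(i+[0,1)^2)$ with $i\in\sZ^2$.

\begin{lemma}\label{lem:mod}
For $k\le n$, every $k$-cell contains $Y$ with probability at most $\varrho^k$. If $X$ is a frame of a regular scene and $r_l=s^{-k}$, then
\[
\E|X(Y)-X(Y^{(l)})|^p\le C(s\varrho)^k,\qquad p=1,2,
\]
where $C$ depends only on $M$, $c$ and $J_*$.
\end{lemma}

\begin{proof}
Condition on all taps except those of the last $k$ strided layers. Call these $i_1,\dots,i_k$, counting from the output. They contribute $s^{-k}\sum_{t\le k}s^{k-t}i_t$ to $Y$. Membership in a given cell prescribes the integer vector $\sum_ts^{k-t}i_t$. This prescribes $i_k$ modulo $s$. Given $i_k$, it prescribes $i_{k-1}$ modulo $s$, and so on. Each requirement has conditional probability at most $\varrho$.

Now let $X=X_\delta(z)$ and $r=(J_*+1)s^{-k}$. If $Y$ lies in a $k$-cell, then $|X(Y)-X(Y^{(l)})|\le o_r(z,y)$ for every $y$ in that cell. Averaging over each cell and summing gives, for $r\le1$,
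\[
\E|X(Y)-X(Y^{(l)})|\le\varrho^ks^{2k}\int o_r(z,y)\,dy\le M(J_*+1)(s\varrho)^k .
\]
If $r>1$, then $(s\varrho)^k\ge s^{-k}>1/(J_*+1)$, and it suffices that pixel values differ by at most $\sqrt c$. The same fact gives the case $p=2$.
\end{proof}

\subsubsection{Feasible encoders of bounded gain}

\begin{lemma}\label{lem:head}
Let $f_1,\dots,f_N$ be points of a Euclidean space, pairwise at least $\gamma>0$ apart. For any $v_1,\dots,v_N\in\R^d$, some head maps each $f_m$ to $v_m$ and has $\nu\le6N^4\gamma^{-1}\max_m|v_m|$. Moreover, any head can be reduced to at most $Nd$ hidden units without increasing $\nu$ or changing its values at the $f_m$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in the span of the $f_m$. The probability that $|\langle g,f_m-f_{m'}\rangle|<\gamma/N^2$ for some pair is less than $1/2$, and $\Prob(|g|^2>2N)\le1/2$. Hence there is a unit vector along which the coordinates $t_m$ of the $f_m$ are at least $\gamma'=\gamma/(\sqrt2N^{5/2})$ apart. In that coordinate, use
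\[
t\mapsto\sum_m\frac{v_m}{\gamma'}\big(\phi(t-t_m+\gamma')-2\phi(t-t_m)+\phi(t-t_m-\gamma')\big).
\]
It takes the required values, and $\nu\le4N\max_m|v_m|/\gamma'$.

For the reduction, absorb the units with $|U_h||V_h|=0$ into the output bias. If more than $Nd$ units remain, their output vectors in $\R^{Nd}$ satisfy a nontrivial linear relation with coefficients $\beta_h$. Choose its sign so that $\sum_h\beta_h|U_h||V_h|\le0$. Then some $\beta_h$ is negative. Replace $V_h$ by $(1+t\beta_h)V_h$, and increase $t$ from zero until one factor vanishes. This removes a unit, keeps the values, and does not increase $\nu$. Repeat as needed.
\end{proof}

\begin{lemma}\label{lem:feas}
Under Assumption~\ref{ass}, there are $\delta_0>0$ and $P_0$ such that, for $\delta\le\delta_0$, each of (A) and (B) has a feasible encoder with $P\le P_0$.
\end{lemma}

\begin{proof}
We use one channel in each layer and set $b_l=0$. Fix $k$, to be chosen shortly, and let $n>k$. In the layers with $r_l\le s^{-k}$, take the filter $\pi_l$, for which $\norm{\pi_l}_*=1$. In the first layer, multiply it by a row vector $v\in[0,1]^c$. On $X_m$, these layers output $v\cdot B_m(y)$, where
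\[
B_m(y)=\E X_m(y+Y'),\qquad Y'=\sum_{l:\,r_l\le s^{-k}}r_{l-1}j_l,\qquad |Y'|_\infty\le2qJ_*s^{-k}.
\]
Later layers read only sites with nonnegative coordinates. Among these, $B_m$ vanishes outside $[0,1)^2$. We may thus regard $B_m$ as a finite array, or as a function that is constant on the $k$-cells of $[0,1)^2$. By regularity, this function is within $O(s^{-k})$ of $u(z_m,\cdot)$ in $L^1$. So we can fix $k$ and $\gamma>0$, independent of $\delta$, such that the arrays $B_m$ are pairwise at least $\gamma$ apart in the maximum norm.

Give the remaining $qk$ layers taps in $[0,1]$, and let $w$ collect these taps and $v$. All ReLUs act as the identity. Hence $F(X_m)=f_w(B_m)$, where $f_w(B)$ is linear in $B$ and polynomial in $w$. Since strided filters have size at least $s$, each entry of $B$ equals $f_w(B)$ for some $w$ with entries in $\{0,1\}$: select the base-$s$ digits of its position in the strided layers, and tap $0$ in the others. For distinct arrays, the polynomials $w\mapsto f_w(B_m-B_{m'})$ are therefore nonzero, and so is their product. It follows that
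\[
\max_w\min_{m\ne m'}|f_w(B_m)-f_w(B_{m'})|>0 .
\]
The left side is continuous on the compact set of $\gamma$-separated tuples of arrays with entries in $[0,1]$. The last $qk$ layers have only finitely many possible filter sizes. So the left side is at least some $\gamma_1>0$ independent of $\delta$.

We have obtained nonnegative scalars $F(X_m)$ that are $\gamma_1$ apart, with $\prod_l\norm{W_l}_*\le C$. For (A), use one hidden unit with $U=1$ and $|V|=\kappa/\gamma_1$. For (B), apply Lemma~\ref{lem:head} with $v_m=\zeta_m-\zeta_1$, and add $\zeta_1$ to the output bias.
\end{proof}

\subsubsection{The comparison argument}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Feasibility is Lemma~\ref{lem:feas}. Let $\theta$ be optimal.

\emph{Step 1: from penalty to gain.} Put $c_L=\prod_l(\one^\top K_l\one)^{-1/2}$. Since $\norm{U}_F^2+\norm{V}_F^2\ge\nu+\nu$, the inequality of arithmetic and geometric means gives
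\begin{equation}\label{eq:amgm}
\cR\ge(L+2)(c_LP)^{2/(L+2)}
\end{equation}
for every encoder. A feasible encoder is nonconstant, so it has $P>0$.

We may multiply each $W_l$ by $t_l>0$, multiply $b_l$ by $t_1\cdots t_l$, and divide $U$ by $t_1\cdots t_L$. This changes neither $\cE$ nor $P$. We may also rescale each hidden unit so that $|U_h|=|V_h|$, after absorbing constant units into $b'$. These operations can make the penalty of every layer equal to $\nu$, which gives equality in \eqref{eq:amgm}. Optimality therefore implies
\begin{equation}\label{eq:minP}
P(\theta)\le e^\tau P(\theta')\quad\text{for every feasible }\theta',\qquad \tau=\tfrac12\xi(L+2)\le\tfrac32 .
\end{equation}
In particular, $P:=P(\theta)\le e^{3/2}P_0$. From now on we use only \eqref{eq:minP} and feasibility. Rescale so that $\norm{W_l}_*=1$ for all $l$, and hence $\nu=P$. Put $\varepsilon_l=\norm{W_l^\perp}_*\le1$.

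\emph{Step 2: repairing the head.} Let $A=12N^4\kappa P$. Suppose a change in the convolutional layers moves each $F(X_m)$ by at most $\omega\le1/(4\kappa P)$. We claim that feasibility can be restored by a head with $\nu\le P(1+A\omega)$.

With the old head, each code moves by at most $P\omega$. In (A), the new distances are at least $(1-2\kappa P\omega)\sigma_{mm'}$. It suffices to multiply $V$ by $(1-2\kappa P\omega)^{-1}\le1+4\kappa P\omega$.

In (B), the old features are at least $1/(\kappa P)$ apart, because the head is $P$-Lipschitz. The new ones are thus at least $1/(2\kappa P)$ apart. By Lemma~\ref{lem:head}, we can add units that cancel the errors while increasing $\nu$ by at most $12N^4\kappa P^2\omega$. We then reduce the head to at most $Nd\le H$ units. This proves the claim.

\emph{Step 3: deleting $W_l^\perp$.} Replace a single filter $W_l$ by $\bar W_l$, and let $\omega_l$ be the largest resulting change in the $F(X_m)$. By Lemma~\ref{lem:layer}, $\norm{\bar W_l}_*^2=1-\varepsilon_l^2$. If $\omega_l\le1/(4\kappa P)$, then Step 2 and \eqref{eq:minP} give
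\[
e^{-\tau}\le(1-\varepsilon_l^2)^{1/2}(1+A\omega_l)\le\exp\big(-\varepsilon_l^2/2+A\omega_l\big).
\]
Hence
\begin{equation}\label{eq:key}
\varepsilon_l^2\le2A\omega_l+2\tau .
\end{equation}
If $\omega_l>1/(4\kappa P)$, then $2A\omega_l>1$, so \eqref{eq:key} holds as well.

\emph{Step 4: summability.} Let $r_l=s^{-k}$. We apply \eqref{eq:weight} with $G=-W_l^\perp$ and $p=2$, together with Lemma~\ref{lem:mod}. This gives $\omega_l\le C\varepsilon_l(s\varrho)^{k/2}$. Solving \eqref{eq:key} yields
\[
\varepsilon_l\le C(s\varrho)^{k/2}+\sqrt{2\tau}.
\]
Each value of $k$ occurs for $q$ layers, $s\varrho<1$, and $L\sqrt{2\tau}\le\sqrt3$. Thus $\sum_l\varepsilon_l\le C$, and
\[
\prod_lg_{l,1}=\prod_l(1+a\varepsilon_l)\le C .
\]
Now \eqref{eq:input} with $p=1$, followed by the $P$-Lipschitz head, proves \eqref{eq:lip}.

Finally, the bound on this product lets us use \eqref{eq:weight} with $p=1$. It gives $\omega_l\le C\varepsilon_l(s\varrho)^k$. Solving \eqref{eq:key} once more proves \eqref{eq:filters}.
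\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Part (i) is Corollary~\ref{cor:method}(a). Indeed, \eqref{eq:cont} gives the bound $2C|z-z'|$ as soon as $\delta\le|z-z'|$. We now prove (ii).

\emph{Step 1: Theorem~\ref{thm:rigid} applies.} For weight decay and any $J\ge s$, we have $\varrho=\rho^2$, where $\rho=\lceil J/s\rceil/J$. We claim that $\rho\le2/(s+1)$. This is clear for $J=s$. Otherwise $t=\lceil J/s\rceil\ge2$, and $\rho\le t/((t-1)s+1)\le2/(s+1)$. Therefore
\begin{equation}\label{eq:rho}
s\varrho\le\frac{4s}{(s+1)^2}<1 .
\end{equation}

\emph{Step 2: the limiting law is singular.} The first coordinate of $Y$ is $\sum_{k=1}^nd_ks^{-k}$. The $d_k$ are independent copies of $i+s(i_1+\dots+i_{q-1})$, where $i$ is uniform on $\{0,\dots,J-1\}$, the $i_t$ are uniform on $\{0,\dots,J'-1\}$, and all are independent. This coordinate is within $C\delta$ of the bounded variable
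\[
Y_\infty=\sum_{k\ge1}d_ks^{-k}.
\]
The conditioning argument of Lemma~\ref{lem:mod} shows that $Y_\infty$ lies in a half-open $s$-adic interval of length $s^{-k}$ with probability at most $\rho^k$. So its law has no atoms.

Let $\chi_J(t)=J^{-1}\sum_{j=0}^{J-1}e^{2\pi\mathrm{i}jt}$. This vanishes only when $Jt$ is an integer and $t$ is not. We have
\[
\E e^{2\pi\mathrm{i}Y_\infty}=\prod_{k\ge1}\chi_J(s^{-k})\,\chi_{J'}(s^{1-k})^{q-1}.
\]
No factor vanishes, because $s$ divides neither $J$ nor $J'$. The $k$-th factor is $1+O(s^{-k})$, so the product is nonzero. Hence $Y_\infty\bmod1$ is not uniformly distributed.

Multiplication by $s$ modulo one corresponds to shifting the sequence $(d_k)$. The base-$s$ digits of $Y_\infty\bmod 1$ are thus a factor of an i.i.d.\ sequence, and so they are stationary and ergodic. Some block of digits is not uniform, so their entropy rate is $\alpha_0\log s$ with $\alpha_0<1$.

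We use the Shannon--McMillan--Breiman theorem \citep{cover2006} in the following form. For a stationary ergodic process on a finite alphabet with entropy rate $h$, and any $h'>h$, there are sets of at most $e^{kh'}$ words of length $k$ whose probabilities tend to one. Define the atomless measure
\[
\mu(S)=\Prob(Y_\infty\in S)+\Prob(Y_\infty-\Delta\in S).
\]
For each $\alpha'\in(\alpha_0,1)$, we obtain sets $S_k$ with $\mu(\R\setminus S_k)\to0$, each a union of $O(s^{\alpha'k})$ intervals of the grid $s^{-k}\sZ$. Here we used that $Y_\infty$ is bounded and that a shifted grid interval is covered by two grid intervals. The length of $S_k$ tends to zero, so $\mu$ is singular.

\emph{Step 3: the latent trajectory.} For $z<z'$, the two frames of the bar differ only at pixels whose first coordinate lies in $(z-\delta,z'-\delta]$ or in $(z+\Delta,z'+\Delta]$. Write $Z_\delta(z)=\cE_\delta(X_\delta(z))-\cE_\delta(X_\delta(0))$. By \eqref{eq:lip},
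\[
|Z_\delta(z')-Z_\delta(z)|\le C\mu\big([z-C\delta,z'+C\delta]\big).
\]
Since $\mu$ is finite and atomless, the $Z_\delta$ are uniformly bounded and asymptotically equicontinuous. The Arzel\`a--Ascoli argument gives uniformly convergent subsequences. Every limit satisfies
\begin{equation}\label{eq:dom}
|Z(z')-Z(z)|\le C\mu([z,z']),\qquad |Z(z_1)-Z(z_2)|\ge1/\kappa .
\end{equation}
So $Z$ is continuous and nonconstant. A singular measure has derivative zero Lebesgue-almost everywhere, and hence $Z'=0$ almost everywhere.

Suppose $Z$ were $\alpha$-H\"older with $\alpha>\alpha_0$. Choose $\alpha'$ with $\alpha_0<\alpha'<\min\{\alpha,1\}$, and cut the interval between $z_1$ and $z_2$ along $s^{-k}\sZ$. The increments of $Z$ over the pieces inside $S_k$ total $O(s^{(\alpha'-\alpha)k})$. By \eqref{eq:dom}, the other increments total at most $C\mu(\R\setminus S_k)$. Both bounds tend to zero, which contradicts $Z(z_1)\ne Z(z_2)$.

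Finally, $\delta$-continuity would make $Z$ Lipschitz, and we have just excluded this. \qed

\subsection{Proof of Proposition~\ref{prop:sgd}}\label{app:sgd}

Backpropagation computes the derivative in a direction $G$ by replacing each ReLU from layer $l$ onward with multiplication by a number in $[0,1]$. Such multiplications do not increase norms. The proof of \eqref{eq:weight} therefore bounds this derivative too: above layer $l$ it compares only equal sites, and below layer $l$ it uses the actual features. With $p=2$ and Lemma~\ref{lem:mod}, we obtain
\[
|\langle G_l^t,G\rangle|\le CB\Gamma(s\varrho)^{k/2}\norm{G}_*
\]
for every $G$ with zero tap sum. For $Q_l=I$, we have $\norm{\cdot}_*=J_l\norm{\cdot}_F$, and $W\mapsto W^\perp$ is an orthogonal projection. Taking $G=(G_l^t)^\perp$ gives $\norm{(G_l^t)^\perp}_*\le CB\Gamma(s\varrho)^{k/2}$. Projecting the update and using $\eta\sum_{t<T}(1-\eta\lambda)^t\le\min\{\eta T,1/\lambda\}$ proves \eqref{eq:sgd}.

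Under the additional hypotheses, \eqref{eq:input} with $p=2$ gives $P(\theta^T)\ge1/(\kappa\sqrt c)$. Hence $\norm{W_l^T}_*\ge1/(\kappa\Gamma\sqrt c)$ for every $l$. By \eqref{eq:sgd} and \eqref{eq:rho},
\[
\sum_l\frac{\norm{(W_l^T)^\perp}_*}{\norm{W_l^T}_*}\le\kappa\Gamma\sqrt c\,\Big(\Gamma Le^{-\eta\lambda T}+\frac{CB\Gamma}{\lambda}\Big)\le\kappa\Gamma^2\sqrt c\,\Big(1+\frac{CB}{\lambda}\Big).
\]
Together with $P(\theta^T)\le\Gamma$, this bounds $\nu\prod_lg_{l,1}$. Then \eqref{eq:input} with $p=1$ gives \eqref{eq:lip}. \qed

\end{document}
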